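# How to make weights pause in linear models: The small-noise limits of reparametrized gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reparametrization $\operatorname{sign}(w)|w|^{2/p}$, $1<p<2$, gives gradient flow an $\ell_p$-bias, provided that no weight pauses at zero. We ask whether pauses can be caused by gradient noise that is too weak to appear in the limiting equation. For Gaussian noise we determine the limit and find a phase transition at $p=4/3$. Above this value, weights never pause. At and below it, weights cross zero at once, wait there for a random time, or stay forever, depending on the noise level. In the intermediate regime the limit is a Markov process whose paths all solve the gradient flow equation, and we compute its jump rates. For least squares it converges to a random interpolator, which changes from the $\ell_p$-minimizer to an exactly sparse solution as the noise grows.

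## 1 Introduction

An overparametrized model fits its data in many ways, and the training algorithm decides which fit is returned. In linear models this implicit bias can be steered by a change of variables.

Take $A\in\mathbb R^{M\times N}$ with columns $a_1,\dots,a_N$, a vector $y\in\operatorname{im}(A)\setminus\{0\}$, and the least-squares loss $f(x)=\frac12\|Ax-y\|_2^2$. For $p\in(1,2)$, substitute $x=\rho(w)$, where $\rho(w)=\operatorname{sign}(w)|w|^{2/p}$ acts entry-wise. Gradient flow on $\mathcal L=f\circ\rho$ reads
$$w'=-\rho'(w)\odot g(w),\qquad g(w):=\nabla f(\rho(w)).\tag{1}$$
Chou, Maly and Stöger [5] show that, from a small initialization, this flow approximately minimizes $\|x\|_p$ subject to $Ax=y$.

Their theorem has a proviso. The field in (1) is not Lipschitz, and a weight that reaches zero may rest there for any length of time. The results of [5] concern *regular* solutions, in which weights vanish at only finitely many times. This choice is supported by experiments with noiseless gradient descent, and the bias of pausing solutions is left open [5, Remark 1.2].

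### 1.1 Contribution

We study a question that comes before the bias of pausing solutions. *Can gradient noise make weights pause, even if it leaves no trace in the limiting equation? If so, what is the law of the pauses, and which interpolator results?*

Consider the iteration
$$w^{k+1}=w^k-\eta\,\rho'(w^k)\odot\big(g(w^k)+\sigma\zeta^{k+1}\big),\tag{2}$$
where the $\zeta^k\sim\mathcal N(0,\Sigma)$ are independent, and put $s_i=\sqrt{\Sigma_{ii}}$. For least squares, adding fresh $\mathcal N(0,\sigma^2)$ noise to the labels in each step gives $\Sigma=A^TA$. Over $1/\eta$ steps the noise accumulates a variance of order $\eta\sigma^2$. We always assume $\eta\sigma^2\to0$, so every limit of (2) solves (1).

To describe the limits, set
$$\gamma=\frac2p-1,\qquad \nu=\frac1{1-\gamma}=\frac{p}{2(p-1)},\qquad u=\frac{p\nu}2\operatorname{sign}(w)|w|^{1/\nu}.$$
Then $u=\nabla F(x)$ for $F(x)=\frac\nu2\|x\|_p^p$. Both $w$ and $x$ are $C^1$ functions of $u$, and $dw/du=\rho'(w)$. For $S\subset[N]$, the system
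$$u_i'=-g_i\quad(i\notin S),\qquad u_i=0\quad(i\in S)$$
therefore has unique solutions, and they solve (1). We denote its flow by $\Phi^S$. Every regular solution follows the *non-pausing flow* $\Phi^\emptyset$.

**Definition 1.1.** For $\kappa\in(0,\infty]$, the *$\kappa$-flow* from $w_0$ starts with the paused set $S=\{i:w_{0,i}=0\}$ and follows $\Phi^S$ between events of two types.

- *Hit:* a free weight $i\notin S$ reaches zero and joins $S$.
- *Release:* each $i\in S$ leaves $S$, by an independent clock, at rate
$$\frac1\kappa\left|\frac{g_i(w(t))}{s_i}\right|^{\nu}.$$

The $0$-flow is the non-pausing flow.

All solutions of (1) satisfy $\int\|w'\|_2^2\,dt\le\mathcal L(w_0)$ and are thus bounded on bounded time intervals. Hence events do not accumulate, and every path of the $\kappa$-flow is a global solution of (1).

**Our contribution:**

- Theorem 2.3 shows that (2) converges to the $\kappa$-flow and computes $\kappa$. It covers all $p\in(1,2)$, nonconvex losses, and correlated noise.
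- Theorem 2.4 bounds all solutions of (1), regular or not, and proves convergence of the $\kappa$-flow for least squares. Corollary 2.5 describes its implicit bias.

The parameter is $\kappa=\lim\eta\,m_p(\sigma)$, where
$$m_p(\sigma)=\begin{cases}\sigma^2,&p>4/3,\\ \sigma^2\log\sigma,&p=4/3,\\ c_p\,\sigma^{\nu},&p<4/3,\end{cases}$$
and $c_p\in(0,\infty)$ is defined in (3) below. We first state the results for label noise.

**Assumption 1.2.** The loss is least squares, $\Sigma=A^TA$, and the columns of $A$ are nonzero and pairwise non-parallel. The initialization is $w^0=\eta^\nu\mathbf 1$. As $\eta\to0$, we have $\sigma\ge1$, $\eta\sigma^2\to0$ and $\eta m_p(\sigma)\to\kappa\in[0,\infty]$.

**Theorem 1.3.** *Under Assumption 1.2, the process $t\mapsto w^{\lfloor t/\eta\rfloor}$ converges in law, locally uniformly, to the $\kappa$-flow from $0$.*

For $p>4/3$ the assumptions force $\kappa=0$. For $p\le4/3$ every $\kappa\in[0,\infty]$ occurs. For example, take $p=1.2$, as in the experiments of [5], and $\sigma=\eta^{-\alpha}$ with $0\le\alpha<1/2$. The pauses have length zero for $\alpha<1/3$, random length for $\alpha=1/3$, and infinite length for $\alpha>1/3$.

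**Theorem 1.4.** *Let Assumption 1.2 hold with $\kappa<\infty$. As first $\eta\to0$ and then $T\to\infty$, the vector $\rho(w^{\lfloor T/\eta\rfloor})$ converges in law to a solution $x^\kappa_\infty$ of $Ax=y$. Moreover:*

1. *$x^0_\infty$ is the solution of minimal $\ell_p$-norm, and $x^\kappa_\infty\to x^0_\infty$ in probability as $\kappa\to0$.*
2. *For $\kappa>0$, the vector $x_\infty^\kappa$ has at most $\operatorname{rank}(A)$ nonzero entries with probability at least $e^{-C/\kappa}$, where $C=C(A,y,p)$.*

Theorem 1.3 is a special case of Theorem 2.3. Theorem 1.4 follows by adding Theorem 2.4 and Corollary 2.5.

### 1.2 Related work

The passage from $w$ to $u$ is the known correspondence between reparametrized gradient flow and mirror flow [1, 5, 8]. The map $\rho$ is also used to train sparse networks, under the name Powerpropagation [13].

Gradient noise is known to promote sparsity for smooth reparametrizations [7, 11, 12] and to attract iterates to invariant sets [4]. For smooth reparametrizations, however, gradient flow is unique. These effects therefore vanish on bounded time intervals when $\eta\sigma^2\to0$, whereas the effect studied here survives.

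Selection among solutions of non-Lipschitz equations by small noise goes back to Bafico and Baldi [2]. In the classical Peano examples, additive noise selects solutions that leave the singularity at once. Bressan, Mazzola and Nguyen [3] classify the Markovian solutions of scalar equations, including those with exponential waiting times, and construct diffusions that approximate a prescribed one. In our problem the algorithm is given, the system is multidimensional, and the waiting rates have to be found.

The exponent $\gamma=1/2$, corresponding to $p=4/3$, is the uniqueness threshold for Girsanov's equation $dX=|X|^\gamma dB$ [6]. Closest to our method is Tanaka [15], who studies the Euler scheme for this scalar driftless equation with $\gamma<1/2$; see also [16]. In [15], doubly exponentially small initial values produce deterministic delays. The exact rescaling, the discrete Tanaka remainder and the logarithmic depth used below also appear there. Our pauses occur in the complementary range $\gamma\ge1/2$. They are random, recur at each visit to zero, and need no fine-tuned initialization. To our knowledge, neither the transition nor the limiting process has been identified before.

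The sign argument in Section 3.2 is familiar from bounds on scaled pseudoinverses [14]. The induction there is modeled on oscillation inequalities for reflected paths [17].

### 1.3 Outline and Notation

Section 2 contains the general statements and Section 3 the proofs. We write $[N]=\{1,\dots,N\}$, $v_+=\max(v,0)$ and $\langle z\rangle=(1+z^2)^{1/2}$. The diameter of $x(J)$ is $\operatorname{osc}_Jx$, and $\xi$ denotes a standard normal variable. Constants $c,C$ may change from line to line, and we ignore the rounding of step counts.

## 2 Small-noise limits of reparametrized gradient descent

### 2.1 General framework and main result

**Assumption 2.1.**

- (A1) *Loss:* $f(x)=L(Ax)$ with $L\in C^2(\mathbb R^M)$ and $L\ge0$. Labels and a link function are absorbed into $L$.
- (A2) *Noise:* $s_i>0$ for all $i$, and $|\Sigma_{ij}|<s_is_j$ for $i\ne j$.
- (A3) *Scaling:* $\eta\to0$, $\sigma\ge1$, $\eta\sigma^2\to0$ and $\eta m_p(\sigma)\to\kappa\in[0,\infty]$.
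- (A4) *Initialization:* $w^0\to w_0$, all $w_i^0\neq0$, and $\eta\log|w^0_i|\to0$. If $\kappa>0$ and $w_{0,i}=0$, then also $|w_i^0|=o((\eta\sigma^2)^\nu)$.

To define $c_p$, consider the Markov chain $v\mapsto v+|v|^\gamma\xi$ on $\mathbb R\setminus\{0\}$. For $p<4/3$ it has a unique invariant probability measure $\pi$, as we show in Section 3.1. Put
$$\omega(v)=\mathbb E(|v|^\gamma\xi-|v|)_+,\qquad \bar\omega=\int\omega\,d\pi,\qquad c_p=\frac{\Gamma(\nu+1)}{(2\nu)^\nu\,\bar\omega}.\tag{3}$$
The function $\omega$ is even, bounded, continuous, and positive away from zero.

**Definition 2.2.** A hit is *transversal* if exactly one free weight $i$ reaches zero and $g_i\ne0$ at that time. A starting point is transversal if almost surely all hits of its $\kappa$-flow are.

**Theorem 2.3 (Selection).** *Let (A1)–(A4) hold, and let $w^\eta$ be the linear interpolation with $w^\eta(k\eta)=w^k$.*

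1. *If $\kappa=0$, then $w^\eta$ converges in probability, locally uniformly, to the non-pausing flow from $w_0$.*
2. *If $\kappa>0$ and $w_0$ is transversal, then $w^\eta$ converges in law, locally uniformly, to the $\kappa$-flow from $w_0$.*
3. *In each coordinate subspace of $\mathbb R^N$, almost every point is transversal. The point $w_0=0$ is always transversal.*

Two points deserve mention. The release clocks become independent although the noise is correlated and may have low rank. Also, the theorem concerns bounded intervals of flow time. It does not describe the longer time scale $1/(\eta\sigma^2)$, on which noise can move the iterates along the set of minimizers [9].

**Theorem 2.4 (Convergence).**

1. *Under (A1), there is a constant $C_A$ depending only on $A$ such that every solution of (1), regular or not, satisfies*
$$\operatorname{osc}_Jx\le C_A\operatorname{osc}_J(Ax)$$
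*on every compact interval $J$.*
2. *For least squares and $\kappa<\infty$, the $\kappa$-flow converges almost surely, and $x_\infty^\kappa=\lim_{t\to\infty}x(t)$ solves $Ax=y$.*

### 2.2 How to induce sparsity

With label noise, weight $i$ is released at a rate proportional to $|\langle a_i/\|a_i\|_2,\,y-Ax\rangle|^\nu$. This is a randomized version of the selection rule of matching pursuit. For large $\kappa$, the free weights have time to fit the data before the next release, so redundant columns rarely enter.

**Corollary 2.5 (Implicit Bias).** *Consider the $\kappa$-flow for least squares from $w_0=0$.*

1. *$x_\infty^0$ minimizes $\|x\|_p$ subject to $Ax=y$, and $x^\kappa_\infty\to x_\infty^0$ in probability as $\kappa\to0$.*
2. *Let $p\le4/3$ and $0<\kappa<\infty$. With probability at least $e^{-C/\kappa}$, the columns of $A$ indexed by the support of $x_\infty^\kappa$ are linearly independent. The constant $C$ does not depend on $\kappa$.*

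In contrast, if $A$ has no zero column, then $x^0_\infty$ has full support for almost every $y\in\operatorname{im}(A)$. Indeed, $y$ is a $C^1$ function of the Lagrange multiplier in $\operatorname{im}(A)$, and a zero entry confines this multiplier to a hyperplane.

## 3 Proofs

### 3.1 Proof of Theorem 2.3

This proof uses only that $f$ is nonnegative and $C^2$. Fix a time horizon $T$. We multiply $f$ by a smooth cutoff equal to one on a large ball, so that $g$ is bounded and the flows $\Phi^S$ are complete.

Each increment in (2) is an Euler step for (1) plus a martingale difference. Up to time $T$ and the exit from a fixed ball, the conditional variances sum to $O(\eta\sigma^2)$. By Doob's inequality and Arzelà–Ascoli, the processes $w^\eta$ are tight and all their limits solve (1). By the energy bound these limits stay where the cutoff is inactive, which justifies its use.

Fix a coordinate and put
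$$\delta=1/\sigma,\qquad b=-g_i/s_i,\qquad V=w_i\big/\big(\tfrac2ps_i\eta\sigma\big)^\nu .$$
Dropping the index $i$, we obtain exactly
$$V_{k+1}=V_k+|V_k|^\gamma Z_{k+1},\qquad Z_{k+1}=\xi_{k+1}+\delta b_k,\tag{4}$$
where $\xi_{k+1}$ is standard normal and independent of the past. Define
$$r=\delta|V|^{1/\nu}=\frac{|u|}{\nu s\eta\sigma^2},\qquad \tau_R=\inf\{k:r_k\ge R\},\qquad W(v)=\big(\log(1/|v|)\big)_+ .$$
The relevant number of steps is
$$n_\delta=\delta^{-2}\ \ (\nu<2),\qquad n_\delta=8\delta^{-2}\log(1/\delta)\ \ (\nu=2),\qquad n_\delta=\delta^{-\nu}/\bar\omega\ \ (\nu>2).$$
By (A3), $\eta n_\delta\to\kappa':=(2\nu)^\nu\kappa/\Gamma(\nu+1)$. In particular, $\kappa>0$ implies $\nu\ge2$, $\delta\to0$ and $1/\eta=O(n_\delta)$.

We study (4) for $V_0\ne0$ and an arbitrary adapted drift with $|b_k|\le B$. The asymptotic statements hold along arbitrary sequences of initial values and drifts satisfying their hypotheses. They are therefore uniform and may be applied conditionally at stopping times. We write
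$$\mathcal D\phi(v)=\mathbb E\,\phi\big(v+|v|^\gamma(\xi+\delta b)\big)-\phi(v).$$

**Lemma 3.1.** *The following hold uniformly in $\delta\le1$ and $|b|\le B$.*

1. *We have $r_{k+1}\le r_k+\delta|Z_{k+1}|$. A sign change requires $r_k\le\delta|Z_{k+1}|$.*
2. *We have $\max_{k\le n}W(V_k)\le W(V_0)+O_{\mathbb P}(\log n)$. For bounded stopping times $\tau$,*
$$\mathbb E\sum_{k<\tau}W(V_k)\le\nu\big(W(V_0)+\mathbb E\tau\big),\qquad \mathbb E\tau\le W(V_0)+2\,\mathbb E\#\{k<\tau:W(V_k)\le2\nu\}.\tag{5}$$
3. *For $a>-1$ and $|v|\ge1$,*
$$\mathcal D|v|^a=a|v|^{a-2/\nu}\Big[\frac{a-1}2+\operatorname{sign}(v)\,br+O\big(\delta^2+|v|^{-1/\nu}\big)\Big].\tag{6}$$
*For $a>0$, the same formula holds for $v_+^a$ when $v\ge1$, while $\mathcal Dv_+^a=O(1)$ when $v\le1$. For all $v$,*
$$\mathcal Dv_+=\omega(v)+\delta b\,v_+^\gamma+O(\delta).\tag{7}$$

*Proof.* One step maps $v$ to $v(1+\operatorname{sign}(v)tZ)$, where $t=|v|^{-1/\nu}=\delta/r$. This gives part 1.

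For (6), expand to second order on $\{t|Z|\le1/2\}$, using $\mathbb EZ=brt$ and $\mathbb EZ^2=1+\delta^2b^2$. The complementary event contributes $O(t^n)$ for every $n$, by Gaussian tails and local integrability of $|\cdot|^a$. The same argument treats $v_+^a$. Formula (7) is exact for $b=0$. The derivative of its left side with respect to $\delta b$ is $|v|^\gamma\,\mathbb P(v+|v|^\gamma Z>0)=v_+^\gamma+O(1)$, which gives the general case.

Finally, $|V_{k+1}|$ is $|V_k|^\gamma$ times the modulus of a shifted standard normal. Hence $W(V_{k+1})\le\gamma W(V_k)+\chi_{k+1}$, where $\chi_{k+1}\geq 0$ has conditional tails at most $e^{-t}$. This gives the bound on the maximum and $\mathcal DW\le1-W/\nu$. Optional stopping yields (5). ∎

We have $\max_{k\le n}|Z_k|=O(\log n)$ in every $L^q$. By part 1, overshoots of $r$ are thus negligible over $\delta^{-O(1)}$ steps as $\delta\to0$. Overshoots of $|u|$ are negligible over $T/\eta$ steps, since $\eta\sigma\log(1/\eta)\to0$.

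Let $Q$ be the kernel of (4) with $b=0$, and suppose $\nu>2$. For $2/\nu<a<1$, Lemma 3.1 and its proof show that $|v|^a+W(v)$ has drift at most $-1$ outside a compact subset of $\mathbb R\setminus\{0\}$, and bounded drift on it. Also, $Q$ has a positive continuous density. By Foster's criterion and the ergodic theorem for aperiodic positive Harris chains [10, Theorems 11.3.4 and 13.3.3], there is a unique invariant probability $\pi$, and $Q^n(v,\cdot)\to\pi$ in total variation for every $v\neq0$. Since $v\mapsto Q(v,\cdot)$ is continuous in total variation,
$$Q^n\omega\to\bar\omega\quad\text{boundedly, and uniformly on compact subsets of }\mathbb R\setminus\{0\}.\tag{8}$$

The next lemma produces the release rate. Put
$$I_\beta(R)=\int_0^R\nu t^{\nu-1}e^{-2\nu\beta t}\,dt,\qquad J_\beta(v)=\mathbb 1_{\{v>0\}}\,I_\beta(r\wedge R).$$

**Lemma 3.2.** *Fix $R,H>0$. Let $\delta\to0$, $r_0\le R$ and $W(V_0)=o(n_\delta)$, and let $\tau'\le\tau\le\tau_R\wedge Hn_\delta$ be stopping times.*

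1. *For $\varepsilon>0$ and small $\delta$,*
$$\mathbb E\#\{k<\tau:r_k\ge\varepsilon\}\le C_{\varepsilon,R}\,(\delta^{-2}+\delta\,\mathbb E\tau).$$
*If $\nu\ge2$, this is $o(n_\delta)$.*
2. *If $\nu\ge2$ and $b_k\le\beta$ for $\tau'\le k<\tau$, then*
$$\mathbb E\big[J_\beta(V_\tau)-J_\beta(V_{\tau'})\big]\le\mathbb E[\tau-\tau']/n_\delta+o(1).$$
*If instead $b_k\ge\beta$, the reverse inequality holds.*

*Proof.* Choose $q\ge3$ with $(q/\nu-1)/2\ge BR+2$. By (6), $\mathcal D(\delta^{-2}r^q)\ge r^{q-2}$ when $r\le R$ and $|v|$ exceeds a large constant. For the remaining $v$, both sides are $O(\delta)$. Optional stopping proves part 1.

For part 2, we first show that
$$\delta^\nu\,\mathbb E\sum_{k<\tau}\omega(V_k)=\mathbb E\tau/n_\delta+o(1).\tag{9}$$

**Case $\nu>2$.** Choose $\theta\in(0,1/\nu]$ with $a=\theta+2/\nu<1$. For small $\varepsilon$, (6) gives
$$\mathcal D|v|^a\le C-c|v|^\theta+C\delta^{-\nu\theta}\mathbb 1_{\{r\ge\varepsilon\}}\qquad(r\le R).$$
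Together with part 1 and (5), this yields
$$\mathbb E\sum_{k<\tau}\big(|V_k|^\theta+W(V_k)\big)=O(n_\delta).$$
By (8), the quantity $n_\delta^{-1}\mathbb E\sum_{k<\tau}|Q^n\omega(V_k)-\bar\omega|$ is therefore arbitrarily small for large fixed $n$.

The kernel of (4) is within $O(\delta)$ of $Q$ in total variation. So the bounded function $\phi=\sum_{l<n}Q^l\omega$ satisfies $\mathcal D\phi=Q^n\omega-\omega+O_n(\delta)$. Optional stopping gives $\mathbb E\sum_{k<\tau}\omega(V_k)=\bar\omega\,\mathbb E\tau+o(n_\delta)$, which is (9).

**Case $\nu=2$.** Let $\Lambda=\log\delta^{-2}$ and $\phi(v)=|v|\log(\delta^2|v|)$, so that $|\phi|\le C\delta^{-2}$ for $r\le R$. Apply (7) to $\pm v$, and the expansion from Lemma 3.1 to $|v|\log|v|$. We get $\mathcal D\phi=-2\Lambda\omega+\Xi$, where $\Xi$ is bounded for $r\le R$ and
$$\Xi=\tfrac12+\operatorname{sign}(v)\,br(1+2\log r)+O\big(|v|^{-1/2}+\delta\Lambda\big)\qquad(|v|\ge1).$$
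Consequently,
$$2\Lambda\,\mathbb E\sum_{k<\tau}\omega(V_k)=\mathbb E\sum_{k<\tau}\Xi_k+O(\delta^{-2})=O(n_\delta).$$
For fixed $K$, the expected number of steps with $1/K\le|V_k|\le K$ is thus $o(n_\delta)$. That with $|V_k|<1/K$ is $O(n_\delta/\log K)$ by (5), and that with $r_k\ge\varepsilon$ is $o(n_\delta)$ by part 1. Letting $K\to\infty$ and $\varepsilon\to0$ gives $\mathbb E\sum_{k<\tau}\Xi_k=\mathbb E\tau/2+o(n_\delta)$. Since $n_\delta=4\Lambda\delta^{-2}$, (9) follows.

Now let $\psi$ be a polynomial with $\psi(0)=1$, and put $\phi(v)=\int_0^{v_+}\psi(\delta z^{1/\nu})\,dz$. This is a finite combination of the functions $\delta^lv_+^{1+l/\nu}$. By Lemma 3.1, for $v\ge1$ and $r\le R$,
$$\mathcal D\phi=\omega(v)+\delta v^\gamma\Big[b\psi(r)+\frac{\psi'(r)}{2\nu}+O\big(\delta^2+v^{-1/\nu}\big)\Big]+O(\delta).$$
For $v\le1$, we have $\mathcal D\phi=\omega+O(\delta)$.

Take $\beta'>\beta$ and $\psi$ close to $e^{-2\nu\beta't}$ in $C^1[0,R]$. If $b\le\beta$, the bracket is negative for large $v$ and small $\delta$. Thus $\mathcal D\phi\le\omega+C\delta$ whenever $r\le R$. Stop between $\tau'$ and $\tau$, multiply by $\delta^\nu$, and use (9) and $\delta^{\nu+1}n_\delta\to0$. Since
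$$\delta^\nu\phi(v)=\mathbb 1_{\{v>0\}}\int_0^r\nu t^{\nu-1}\psi(t)\,dt,$$
the claim follows on letting $\psi\to e^{-2\nu\beta t}$. For the reverse inequality, take $\beta'<\beta$. ∎

Apply part 2 with $\beta=B$ to $V$ and $-V$. For $\nu\ge2$, $r_0\to0$ and $W(V_0)=o(n_\delta)$, we obtain
$$\limsup\mathbb P(\tau_R\le hn_\delta)\le 2h/I_B(R)\qquad(h,R>0).\tag{10}$$

**Lemma 3.3.** *For every $\nu>1$ and $R>0$, the variables $\tau_R/(1+n_\delta+W(V_0))$ are tight, uniformly over $\delta\le1$ and $r_0\le R$.*

*Proof.* We argue along subsequences. If $\delta$ is bounded below, each state with $W\le2\nu$ and $r<R$ leads to an exit in one step with probability at least $c$. Then (5) proves the claim.

If $\delta\to0$, first wait until $W\le2\nu$. By (5) this takes at most $W(V_0)$ steps on average. Restart there, and put $\tau=\tau_R\wedge Hn_\delta$. It suffices to bound $\limsup\mathbb E\tau/n_\delta$ independently of $H$.

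For $\nu\ge2$, Lemma 3.2(2) with $\beta=-B$ gives the bound $I_{-B}(R)$. For $\nu<2$, use (6) for large $|v|$ and strict convexity of $|v|^{2/\nu}$ for bounded $|v|$. For small $\varepsilon$ and $\delta$, this gives
$$\mathcal D|v|^{2/\nu}\ge c\,\mathbb 1_{\{W\le2\nu\}}-C\delta-C\,\mathbb 1_{\{r\ge\varepsilon\}}\qquad(r\le R).$$
By (5) and Lemma 3.2(1), $\mathbb E\tau\le C(\delta^{-2}+\delta\,\mathbb E\tau)$, which suffices. ∎

Next we exclude simultaneous releases.

**Lemma 3.4.** *Let $\nu\ge2$ and $\delta\to0$. Consider two chains (4) whose noises are jointly Gaussian with correlation $\varrho\in(-1,1)$, and assume $r_{i,0}\to0$ and $W(V_{i,0})=o(n_\delta)$. With $\tau=\tau_{R,1}\wedge\tau_{R,2}\wedge Hn_\delta$,*
$$\max_{k\le\tau}\min(r_{1,k},r_{2,k})\to0\quad\text{in probability}.$$

*Proof.* Choose $1/2<a<1/(1+|\varrho|)$. Put $t_i=|v_i|^{-1/\nu}$ and $t=\max(t_1,t_2)$. For $t\le1$, Taylor expansion gives
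$$\frac{\mathcal D|v_1v_2|^a}{|v_1v_2|^a}\le-\frac{a(1-a)}2(t_1^2+t_2^2)+a^2|\varrho|t_1t_2+O(\delta t+t^3).$$
The quadratic form is negative definite, and $\delta=t\min_ir_i$. So $(r_1r_2)^{a\nu}$ is a supermartingale while $\min_i|V_i|>K$ and $\min_ir_i<\varepsilon$, for $K$ large and $\varepsilon$ small.

Let $Y=r_1^\nu+r_2^\nu$ and take $\theta$ much smaller than $\varepsilon^\nu$. A *trial* starts when $Y\ge\theta$ and ends when $Y\le\theta/2$ or at $\tau$. Let $U$ be the number of trials. The quantity
$$\sum_{i=1,2}\big(J_B(V_i)+J_B(-V_i)\big)$$
increases by at least $\theta/4$ over the gap before each trial. Over a final incomplete gap it decreases by at most $\theta/2$. Applying Lemma 3.2(2) to the first $n$ gaps gives $\limsup\mathbb E(U\wedge n)\le C/\theta$, with $C$ independent of $n$.

The event $\min_ir_i\ge\varepsilon$ can occur only during a trial. With probability tending to one, all trials start with $Y\le2\theta$. By the supermartingale property, the conditional probability that the event occurs in such a trial before some $|V_i|\le K$ is at most $(2\theta)^{2a}\varepsilon^{-2a\nu}$.

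Otherwise, one chain must climb from $|V_i|\le K$ to $r_i\ge\varepsilon$ within the trial. Trials last $o_{\mathbb P}(n_\delta)$ steps by Lemma 3.2(1), so (10) shows that this has vanishing probability. Altogether,
$$\limsup\mathbb P\Big(\max_{k\le\tau}\min_ir_{i,k}\ge\varepsilon\Big)\le\frac C{\theta n}+C\theta^{2a-1}\varepsilon^{-2a\nu}.$$
Let $n\to\infty$ and then $\theta\to0$. ∎

The last lemma describes departures from zero and arrivals at zero.

**Lemma 3.5.** *Assume (A3) and $b_k\ge\beta>0$.*

1. *Suppose that either $\kappa=0$ and $\eta W(V_0)\to0$, or $\kappa>0$, $V_0>0$ and $r_0\to\infty$. Then, for $h,\varepsilon>0$,*
$$\limsup\mathbb P\big(|u_k|<\varepsilon\text{ for all }k\le h/\eta\big)\le C\varepsilon/h.$$
2. *Suppose that $\kappa>0$, $V_0<0$ and $u_0$ is bounded. For a large constant $K$, the first time $\hat\tau$ with $V_{\hat\tau}\ge-K$ satisfies $\eta\,\mathbb E\hat\tau\le|u_0|/(s\beta)$ for small $\eta$, and $r_{\hat\tau}\to0$ in probability.*

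*Proof.* Let $\tau$ be the first time with $|u_k|\ge\varepsilon$, capped at $h/\eta$.

*Part 1 for $\kappa=0$.* For $R\ge1$, the variable $z=\operatorname{sign}(V)(r/R)^\nu$ has increments $(\delta/R)|z|^\gamma Z$. An increment exceeds $\langle z\rangle/2$ in modulus only if $|Z|>\langle z\rangle^{1/\nu}/2$. Put $\varphi_\theta(z)=\int_0^z\langle t\rangle^{-\theta}dt$ for $\theta\in\{\gamma,2\}$. By Gaussian tails, the expected second-order Taylor remainder of $\varphi_\theta$ is at most $C(\delta/R)^2|z|^{2\gamma}\langle z\rangle^{-\theta-1}$. Hence
$$\mathcal D\varphi_\theta\ge\frac{\delta^2}R|z|^\gamma\langle z\rangle^{-\theta}\Big(\beta-\frac CR\Big).$$
Fix $R\ge2C/\beta$. Since $|\varphi_\gamma|\le C|u|/(\eta\sigma^2)$, optional stopping gives
$$\eta\,\mathbb E\#\{k<\tau:r_k\ge R\}\le C\varepsilon+o(1).$$

All other steps belong to visits that start when $r\le R$ and end when $r\ge2R$. The process $\varphi_2(z_k)$ is a bounded submartingale, so the upcrossing inequality bounds the expected number of visits. By Lemmas 3.1(2) and 3.3, each visit starting before $\tau$ lasts
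$$O_{\mathbb P}\big(1+n_\delta+W(V_0)+\log(1/\eta)\big)=o_{\mathbb P}(1/\eta)$$
steps. Markov's inequality concludes this case.

*Part 1 for $\kappa>0$.* In the region $v>0$, $r\ge\max(1,2/\beta)$, formula (6) gives $\mathcal D|v|^{-1/2}\le0$ and $\mathcal D|u|\ge s\beta\eta/2$ for small $\delta$. By the maximal inequality and Lemma 3.1(1), the chain stays in this region for $h/\eta$ steps with probability tending to one. Optional stopping for $|u|$ proves the claim.

*Part 2.* For $v\le-K$, formula (6) gives $\mathcal D|u|\le-s\beta\eta$, which bounds $\mathbb E\hat\tau$. By Lemma 3.1(1), $r_{\hat\tau}\le\max(\delta K^{1/\nu},2\delta|Z_{\hat\tau}|)$. ∎

If the bound on $b_k$ holds only up to a stopping time, we apply this lemma to the chain whose drift is set to $\beta$ afterwards.

**Proof of Theorem 2.3(1).** Let $w$ be a limit in law. Apply Lemma 3.5(1) to $\pm V_i$ at time $t$. For $h,\beta>0$, the open event
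$$\{|u_i|<\varepsilon\text{ and }\pm b_i>\beta\text{ on }[t,t+h]\}$$
then has probability at most $C\varepsilon/h$ under the limit law. Let $\varepsilon\to0$ and take $t,h,\beta$ rational. Almost surely there is no interval on which $w_i=0$ and $g_i\neq0$.

Where $g_i\ne0$, the function $w_i$ is locally monotone, so its zeros there are isolated. Thus $g_i=0$ almost everywhere on the zero set of $w_i$. Off this set, $u_i'=-g_i$. It follows that $u_i$ is Lipschitz and that $u_i'=-g_i$ almost everywhere. Hence $w$ is the non-pausing flow. ∎

**Proof of Theorem 2.3(2).** A *state* is a pair $(w,S)$ with $w_S=0$ such that $b_i(w)\ne0$ for each $i\notin S$ with $w_i=0$. We call these indices *just released*. A sequence of initial points is *prepared* for $(w,S)$ if:

- it converges to $w$, and $\eta W(V_{i,0})\to0$ for all $i$;
- $r_{i,0}\to0$ for $i\in S$;
- for each just released $i$, we have $r_{i,0}\to\infty$, and $V_{i,0}$ has the sign of $b_i(w)$.

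By (A4), $w^0$ is prepared for the initial state. Take any sequence prepared for a transversal state $(w,S)$. Let $\bar w$ follow $\Phi^S$ from $w$, let $t_*>0$ be its first hit time, and put $\bar b=b(\bar w)$ and $\tau^R=\min_{i\in S}\tau_{R,i}$.

*Step 1: the path before the first event.* Let $R$ be fixed, or grow with $R\eta\sigma^2\to0$. Then
$$\max\big\{\|w^k-\bar w(k\eta)\|_2:\ k\le\tau^R,\ k\eta\le t_*\wedge T\big\}\to0\quad\text{in probability}.\tag{11}$$
Indeed, take a joint limit of $(w^\eta,\eta\tau^R)$. The limit path solves (1), and its coordinates in $S$ vanish until the limit of $\eta\tau^R$. Just released coordinates leave zero at once by Lemma 3.5(1). Uniqueness for $\Phi^S$ now gives (11).

*Step 2: releases.* If $\kappa=\infty$, then $1/\eta=o(n_\delta)$. By (10), $r_i\to0$ in probability for $i\in S$, uniformly on bounded time intervals. There are no releases, and we set $R=1$ and $k(t)=t/\eta$.

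Let $\kappa<\infty$ and fix $R$. By Lemma 3.2(1), for every $t$ there is a deterministic index $k(t)=t/\eta+o(1/\eta)$, with $k(0)=0$, such that
$$\mathbb 1_{\{k(t)<\tau^R\}}\max_{i\in S}r_{i,k(t)}\to0\quad\text{in probability}.\tag{12}$$
By Lemma 3.4, on $\{\eta\tau^R\le T\}$ a single coordinate $i$ causes the exit, with probability tending to one. At that time $r_j\to0$ for the other $j\in S$. Label the exit $(i,\pm)$ according to the sign of $V_i$.

Let $t<t'<t_*\wedge T$ and $\beta>\max_{[t,t']}\bar b_i$. Apply Lemma 3.2(2) between $k(t)\wedge\tau^R$ and $k(t')\wedge\tau^R$. We stop earlier if $b_i$ exceeds $\beta$, which has vanishing probability by (11). By (12) and Lemma 3.4, only exits labeled $(i,+)$ contribute to the left side in the limit. Therefore
$$I_\beta(R)\,\mathbb P\big(k(t)<\tau^R\le k(t'),\ \text{label }(i,+)\big)\le\frac1{\kappa'}\int_t^{t'}\mathbb P(\eta\tau^R>z)\,dz+o(1).$$
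The reverse inequality holds for $\beta<\min_{[t,t']}\bar b_i$, and the label $(i,-)$ is symmetric.

On $[0,t_*\wedge T)$, let $\mu_{i,\pm}$ be subsequential limits of the laws of $\eta\tau^R$ restricted to each label. The upper bound shows that they have no atoms. Refining the intervals gives
$$\mu_{i,\pm}(dt)=\frac{G(t)\,dt}{\kappa'\,I_{\pm\bar b_i(t)}(R)},\qquad G(t)=1-\sum_{i,\pm}\mu_{i,\pm}([0,t]).$$
These equations uniquely determine the law of the first ring among independent clocks with rates $1/(\kappa'I_{\pm\bar b_i}(R))$. Since $I_\beta(\infty)=\Gamma(\nu+1)/(2\nu\beta)^\nu$ for $\beta>0$, and $I_\beta(\infty)=\infty$ otherwise,
$$\frac1{\kappa'I_\beta(R)}\ \downarrow\ \frac{\beta_+^\nu}\kappa\qquad(R\to\infty).$$

By a diagonal argument, we let $R\to\infty$ so slowly that (11), the conclusion of Lemma 3.4, and (12) for rational $t$ persist. The exit time and label then converge to those of the first release in Definition 1.1. In the limit, the sign of the exit is that of $\bar b_i\neq0$. At the exit, $r_i\to\infty$ and $r_j\to0$ for $j\in S\setminus\{i\}$.

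*Step 3: hits.* Suppose $t_*<T$. By transversality a single coordinate $i$ hits zero, say from below with $\bar b_i(t_*)>0$. Take $h$ small with $t_*-h$ rational, and restart at $k(t_*-h)$ if no exit has occurred. With probability tending to one, $V_i<0$ and $|u_i|\le Ch$ there, and $b_i\ge\bar b_i(t_*)/2$ for a further time $\sqrt h$.

By Lemma 3.5(2), outside an event of probability $O(\sqrt h)+o(1)$, coordinate $i$ reaches a point with $r_i=o_{\mathbb P}(1)$ within time $\sqrt h$. By (10) and (12), the probability that some $r_j$, $j\in S$, reaches $\varepsilon$ meanwhile is at most $C_\varepsilon\sqrt h+o(1)$. Let $h\to0$ slowly. On the event of no release, we obtain a stopping time that converges to $t_*$ in flow time and at which $r_j\to0$ for all $j\in S\cup\{i\}$.

*Step 4: iteration.* Steps 1–3 show that the time and type of the first event before $T$, and the path up to it, converge jointly to those of the $\kappa$-flow. By Lemma 3.1(2), also $\eta W(V_i)\to0$ at that time. Under a Skorokhod representation, the iterates at the event are therefore almost surely prepared for the next state. That state is almost surely transversal.

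Let $d_\eta$ be the Wasserstein distance between the laws of $w^\eta$ and the $\kappa$-flow on $C([0,T])$, for the cost $1\wedge\|\cdot\|_\infty$. We claim that, for all horizons and prepared sequences,
$$\limsup d_\eta\le\mathbb P(\text{the $\kappa$-flow has at least $n$ events before }T).$$
This is trivial for $n=0$. For the induction step, couple the first events as above and use the strong Markov property. Then apply the induction hypothesis and the reverse Fatou lemma. Vanishing time shifts are harmless by tightness. Since events do not accumulate, letting $n\to\infty$ finishes the proof. ∎

**Proof of Theorem 2.3(3).** We work in the variable $u$, which has the same null sets as $w$. Let $E_S=\{u:u_S=0\}$. In $E_{[N]}=\{0\}$, "null" means empty. Let $\mathcal B_n$ be the set of starting points from which, with positive probability, one of the first $n$ events is a non-transversal hit. We show by induction that $\mathcal B_n\cap E_S$ is null in $E_S$ for every $S$. We have $\mathcal B_0=\emptyset$, and almost every point of $E_S$ starts with paused set $S$.

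For $i\notin S$, consider the $C^1$ map
$$\Psi_{S,i}:\mathbb R\times E_{S\cup\{i\}}\to E_S,\qquad(t,z)\mapsto\Phi^S_t(z).$$
The two spaces have equal dimension, and the differential is singular exactly where $g_i(z)=0$. The map sends null sets to null sets, and by Sard's lemma its critical values are null. So only a null set of points in $E_S$ can first hit at a point $z$ that has $g_i(z)=0$, has a further zero coordinate, or lies in $\mathcal B_{n-1}$.

For $i\in S$, call $z\in E_S$ *bad* if it has no further zero coordinate, $g_i(z)\neq0$, and releasing $i$ at $z$ leads with positive probability to a non-transversal hit within $n-1$ events. The probability of an event within time $t$ of the release tends to zero with $t$. Hence $\Phi_t^{S\setminus\{i\}}(z)\in\mathcal B_{n-1}$ for bad $z$ and all small $t>0$.

Since $\Psi_{S\setminus\{i\},i}$ is a local diffeomorphism at these points, the bad points form a null set. By Fubini's theorem, almost every trajectory of $\Phi^S$ spends zero time in this set, and so almost surely has no release there. This completes the induction. Exhausting the time horizons and initial points removes the cutoff. ∎

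### 3.2 Proof of Theorem 2.4

*Proof of (1).* Let $\tilde A$ be a column submatrix of $A$, and suppose $d$ has the sign pattern of a vector in $\operatorname{im}(\tilde A^T)$. For each of the finitely many such patterns, fix $\lambda$ so that $\tilde A^T\lambda$ has this pattern and its nonzero entries have modulus at least one. Then
$$\|d\|_1\le\langle\tilde A^T\lambda,d\rangle\le C\|\tilde Ad\|_2,\tag{13}$$
with $C$ depending only on $A$.

Let $S$ be the set of coordinates that have a zero in $J$. We prove the claim with a constant $C_{|S|}$ by induction on $|S|$.

If $i\in S$ and $x_i(t)\ne0$, let $t_0\in J$ be a zero of $x_i$ nearest to $t$. On compact intervals between $t$ and $t_0$ that exclude $t_0$, fewer than $|S|$ coordinates have a zero. By induction and continuity,
$$|x_i(t)|\le C_{|S|-1}\operatorname{osc}_J(Ax).$$

The other coordinates obey $u_i'=-g_i$ throughout $J$, and $g\in\operatorname{im}(A^T)$. Since $x_i$ is strictly increasing in $u_i$, estimate (13) applies to the increments of $x_{S^c}$. Thus
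$$\operatorname{osc}_Jx_{S^c}\le C\big(\operatorname{osc}_J(Ax)+\|A\|\operatorname{osc}_Jx_S\big).$$
This proves both the base case and the induction step.

*Proof of (2).* The residual norm is non-increasing, so part 1 gives
$$\|x(t')-x(t)\|_2\le2C_A\|Ax(t)-y\|_2\qquad(t'\ge t).\tag{14}$$
All solutions from $w_0$ thus stay in one compact set, and $g$ is uniformly Lipschitz in time along them.

Fix $\varepsilon>0$. There is $h>0$ such that $|g_i(w(t))|\ge\varepsilon$ implies $|g_i|\ge\varepsilon/2$ on the *window* $[t,t+h]$. If $i$ is free for at least half of the window, then $u_i$ moves monotonically by at least $\varepsilon h/4$. In that case $\int_t^{t+h}(w_i')^2\ge c_\varepsilon>0$. The energy bound limits the number of disjoint windows of this kind.

A weight released with $|g_i|\ge\varepsilon$ stays free throughout the window. So the total number of such releases is at most a deterministic constant $K_\varepsilon$, independent of $\kappa$. Their expected number equals their expected integrated rate, whence
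$$\mathbb E\int_0^\infty\#\{i\in S(t):|g_i|\ge\varepsilon\}\,dt\le C_\varepsilon\kappa.\tag{15}$$
Almost surely, therefore, any family of disjoint windows in which $i$ is mostly paused is also finite. It follows that $|g_i|<\varepsilon$ eventually.

Thus $A^T(Ax-y)\to0$. Since $y\in\operatorname{im}(A)$, we get $Ax\to y$, and (14) shows that $x$ converges. ∎

### 3.3 Proof of Corollary 2.5

*Proof of (1).* Along the $0$-flow, $\nabla F(x)=u\in\operatorname{im}(A^T)$. As in [5], its limit therefore satisfies the optimality condition for minimizing $F$ subject to $Ax=y$.

The $\kappa$-flow satisfies $u'=-g+g\odot\mathbb 1_{S(t)}$. By (15), the expected $L^1[0,T]$-norm of the last term is at most $C\varepsilon T+C_\varepsilon\kappa$. By Grönwall's inequality, the $\kappa$-flow converges to the $0$-flow as $\kappa\to0$, in probability and uniformly on $[0,T]$. Using (14) at time $T$ and letting $T\to\infty$ gives convergence of the limits.

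*Proof of (2).* Let $e=Ax-y$, and let $P_S$ be the orthogonal projection onto the span of the free columns $a_i$, $i\notin S$. For $j\in S$,
$$g_j=\langle a_j,P_Se\rangle+d_{S,j},\qquad d_{S,j}=-\langle a_j,y-P_Sy\rangle.$$
Let $2\varepsilon$ be the smallest nonzero value among the finitely many numbers $|d_{S,j}|$.

Call a release of $j$ *weak* if $|g_j|\le\|a_j\|_2\|P_Se\|_2$. Any other release has $|g_j|>|g_j-d_{S,j}|$, and hence $d_{S,j}\ne0$ and $|g_j|\ge\varepsilon$. In particular, it adds a column outside the span of the free ones. As long as no weak release occurs, the free columns are thus linearly independent, and there are at most $K_\varepsilon$ releases and $K_\varepsilon$ hits.

For each $S$, fix a least-squares solution $x^*$ among the vectors supported on $S^c$. Let $D_F$ be the Bregman divergence of $F$. Between two events,
$$\frac d{dt}D_F(x^*,x)=\langle g,x^*-x\rangle=-\|P_Se\|_2^2.$$
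Since $x$ stays in a fixed compact set, $\int\|P_Se\|_2^2\,dt\le C$ over each such interval, including an unbounded last one. As $\nu\ge2$ and $\|e\|_2\le\|y\|_2$, the same holds for $\int\|P_Se\|_2^\nu\,dt$.

The integrated rate of weak releases, up to the first one, is therefore at most $C/\kappa$. The first weak release occurs when this integrated rate exceeds an independent standard exponential variable. With probability at least $e^{-C/\kappa}$, it never does. On this event there are finitely many events, and $x^\kappa_\infty$ is supported on the final set of free columns, which is linearly independent. ∎
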